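\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\LB}{$L_2$Boosting}
\newcommand{\RR}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\X}{\mathbf X}
\newcommand{\y}{\mathbf y}
\newcommand{\g}{\mathbf g}
\newcommand{\F}{\mathbf F}
\newcommand{\one}{\mathbf 1}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cR}{\mathcal R}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}

\title{Order and Chaos in $L_2$Boosting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
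When its learning parameter $\nu$ is small, \LB\ cycles among a set of active
variables. With three or more variables the order of selection has been
observed to look random. We determine its long-run behavior for almost every
design and response, provided $\nu$ is below a threshold that depends on the
design. The algorithm settles on an active set along which it converges at a
rate $\nu\kappa+O(\nu^2)$. If $\kappa$ equals the E-optimal value of the
design, which is the best first-order rate available to a schedule fixed in
advance, the order becomes periodic. Otherwise $\kappa$ is larger and the order
is chaotic: it carries $\nu\sum_i(\kappa-\lambda_i)_++O(\nu^2)>0$ units of
information per step, where the $\lambda_i$ are the eigenvalues of a weighted
correlation matrix. For Gaussian designs with $p/n\to\gamma\in(0,\infty)$,
$\gamma\ne1$, only the chaotic case occurs, with probability tending to one.
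The instability also appears on finite stretches of the path. Two active
variables with positive sign-adjusted correlation do not keep alternating. As
$\nu\to0$, for a response with a density, their pattern doubles into
Thue--Morse blocks at the times of a Poisson process.
\end{abstract}

\section{Introduction}

Suppose we observe a response $\y\in\RR^n$ and a design matrix
$\X=[\X_1,\ldots,\X_p]$, and wish to approximate $\y$ by a linear combination
of the columns. The gradient boosting method of Friedman (2001) builds the
approximation one term at a time. Under squared error loss, each step finds the
column most correlated with the residual and adds a fraction $\nu$ of its least
squares fit. We take $\y$ and the columns to be centered, the columns to have
unit length, and $0<\nu<1$. The resulting procedure, \LB, is stated in
Algorithm~\ref{A:boost}. It is matching pursuit [Mallat and Zhang (1993)] with
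shrinkage, and it is also under-relaxed coordinate descent with the
Gauss--Southwell rule.

\begin{algorithm}[h]
\caption{\LB}\label{A:boost}
\begin{algorithmic}[1]
\STATE $\F_0=\mathbf 0$
\FOR{$m=1,2,\ldots$}
\STATE $\g_m=\y-\F_{m-1}$, and $k_m$ is the smallest $k$ maximizing $|\X_k^T\g_m|$
\STATE $\F_m=\F_{m-1}+\nu(\X_{k_m}^T\g_m)\X_{k_m}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The algorithm sees $\y$ only through its projection on the column space of
$\X$, so we replace $\y$ by that projection. On the column space,
\begin{equation}\label{eq:P}
\g_{m+1}=P_m\y,\qquad
P_m=(I-\nu\X_{k_m}\X_{k_m}^T)\cdots(I-\nu\X_{k_1}\X_{k_1}^T).
\end{equation}
All of the nonlinearity of the method therefore lies in the selection order
$\cB_m=(k_1,\ldots,k_m)$. That order is the subject of this paper.

The fitted values have received much more attention. Efron et al.\ (2004) and
Hastie et al.\ (2007) related infinitesimal stagewise paths to least angle
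regression (LAR) and the lasso, and B\"uhlmann (2006) proved consistency in high
dimensions. The selection order was studied by Ehrlinger and Ishwaran (2012).
They found the exact length of a descent along one coordinate and used it to
explain \emph{active set cycling}, in which a few variables with nearly equal
gradient-correlations $|\X_k^T\g_m|$ take turns. For two variables they computed
the limiting path, assuming that the two continue to alternate. For three or
more they reported that the order often appears nondeterministic. The analysis
of that case in Ehrlinger (2011) modifies the algorithm and imposes a fixed
rotation. Luo, Spindler and Kueck (2016) list the pattern of selected variables
as an unsolved problem, and bound how often variables are revisited.

Related questions have been asked of other greedy methods. Davis, Mallat and
Avellaneda (1997) argued that matching pursuit, the case $\nu=1$, is chaotic,
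drawing on a special dictionary in three dimensions and on numerical
experiments. Rudin, Schapire and Daubechies (2012) asked whether AdaBoost always
converges to a cycle, and Wang (2026) constructed a counterexample. We know of
no earlier criterion that says, for a general design, when a boosting algorithm
becomes periodic and when it is chaotic.

\subsection{Outline and contributions}

We give such a criterion for \LB\ with small $\nu$. Section~\ref{S:terminal}
shows that, for a generic design and almost every response, the algorithm ends
on one of finitely many active sets. It then compares the rate of convergence on
that set with the best rate of a schedule that ignores the response.

Section~\ref{S:main} contains the main result, Theorem~\ref{T:main}. For almost
every design and response, and $\nu$ small enough for the design, \emph{the
selection order is chaotic if greedy selection beats the best fixed schedule to
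first order in $\nu$, and is eventually periodic if it does not}. The theorem
also gives the information rate of the order up to $O(\nu^2)$. No relation
between $n$ and $p$, sparsity or incoherence is assumed.

Section~\ref{S:two} treats two variables, where we can also describe finite
stretches of the path. Alternation persists when the sign-adjusted correlation
is negative, and breaks up through period doubling when it is positive
(Theorem~\ref{T:two}). Section~\ref{S:random} shows that chaos is typical for
large Gaussian designs whose aspect ratio is not close to one, and gives a
sufficient condition for chaos that holds for every $0<\nu<1$. Proofs are
collected in the Supplement at the end of the paper.

\section{Terminal cycle analysis}\label{S:terminal}

Let $d=\min(p,n-1)$ and assume $d\ge2$. ``Almost every design'' refers to
independent columns, uniformly distributed over the centered unit vectors. Such
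a design has rank $d$.

\subsection{Defining the terminal set}

A \emph{signed set} $\cA=\{a_1,\ldots,a_d\}$ consists of $d$ linearly
independent columns, each multiplied by $\pm1$. Let $R=(a_i^Ta_j)$ be its
correlation matrix, and put
\begin{equation}\label{eq:alpha}
\kappa=\frac1{\one^TR^{-1}\one},\qquad \alpha=\kappa R^{-1}\one,\qquad
v=\sum_{i=1}^d\alpha_ia_i .
\end{equation}
Then $\sum_i\alpha_i=1$ and $a_i^Tv=\|v\|^2=\kappa$ for every $i$. Thus $v$
points along the equiangular direction of LAR.

\begin{definition}
A signed set is \emph{terminal} if every $\alpha_i$ is positive and
$|\X_j^Tv|<\kappa$ for every column outside the set. A design is \emph{regular}
if any $d$ columns are linearly independent and, for every signed set:
\begin{enumerate}
\item[(i)] no $\alpha_i$ is zero, and $|\X_j^Tv|\ne\kappa$ for every column
outside the set;
\item[(ii)] the eigenvalues of $R\diag(\alpha)$ are distinct;
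\item[(iii)] if $d\ge3$, the $\alpha_i$ are distinct.
\end{enumerate}
\end{definition}

The first result shows where the algorithm ends and identifies $\alpha$ and
$\kappa$ as its selection frequencies and its rate.

\begin{theorem}\label{T:terminal}
Almost every design is regular. For a regular design there are $\nu_0,C>0$ such
that, for $\nu<\nu_0$ and almost every $\y$, there is a terminal set $\cA$ for
which the following hold from some step onward.
\begin{enumerate}
\item[(a)] Only members of $\cA$ are selected, and the angle between $\g_m$ and
$v$ is at most $C\nu$.
\item[(b)] In any $\ell$ consecutive steps, $a_i$ is selected $\alpha_i\ell$
times, up to an error $C(1+\nu\ell)$.
\item[(c)] At each step $\log\|\g_m\|$ falls by $\nu\kappa$, up to an error
$C\nu^2$.
\end{enumerate}
Every terminal set arises for a nonempty open set of responses.
\end{theorem}

We call $\cA$ the terminal set of $\y$.

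\subsection{Comparison with a fixed schedule}

Suppose that the greedy choice is replaced by a fixed list of columns, repeated
forever, in which $\X_j$ has proportion $\xi_j$. If the list has length $\ell$,
one pass multiplies the residual by $I-\nu\ell M(\xi)+O(\nu^2)$, where
$M(\xi)=\sum_j\xi_j\X_j\X_j^T$ acts on the column space. For almost every
response the rate per step is then $\nu\lambda_{\min}(M(\xi))+O(\nu^2)$. The
supremum of the first-order rates of all such schedules is
\[
\lambda_E=\max\Bigl\{\lambda_{\min}(M(\xi)):\ \xi_j\ge0,\ \sum_j\xi_j=1\Bigr\},
\]
the E-optimal value in the theory of experimental design.

For a terminal set, let $\lambda_1\le\cdots\le\lambda_d$ be the eigenvalues of
$R\diag(\alpha)$. They are positive and sum to one. One of them is $\kappa$,
with eigenvector $\one$. Define
\begin{equation}\label{eq:H}
H=\sum_{i=1}^d(\kappa-\lambda_i)_+ .
\end{equation}

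\begin{theorem}\label{T:criterion}
Every terminal set satisfies $H\ge\kappa-\lambda_E\ge0$, and the following are
equivalent:
\begin{enumerate}
\item[(i)] $H=0$;
\item[(ii)] $\kappa=\lambda_E$;
\item[(iii)] $\sum_{i<j}(R^{-1})_{ij}(x_i-x_j)^2\ge0$ for all $x\in\RR^d$.
\end{enumerate}
They hold if all off-diagonal entries of $R$ are negative. If all are positive,
then $\kappa=\lambda_d$ and $H=d\kappa-1>0$.
\end{theorem}

\begin{remark}
The inequality $\kappa\ge\lambda_E$ is the in-ball bound of optimal design, and
its case of equality is studied by Pukelsheim and Studden (1993) and Dette and
Studden (1993). Our contribution is to show that this case of equality governs
the dynamics of boosting.
\end{remark}

\section{Order and chaos in general cycling}\label{S:main}

\subsection{The dichotomy}

Algorithm~\ref{A:boost} is deterministic, so we must say in what sense its
choices can be random. Let $\y$ have any distribution $\PP$ with a density, as
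it does in a linear model with Gaussian errors. The \emph{information} in the
first $m$ selections is
\[
I_m(\y)=-\log\PP\{\y':\cB_m(\y')=\cB_m(\y)\}.
\]
This is the cumulative logarithmic loss of an observer who knows $\X$, $\nu$ and
$\PP$, and forecasts each selection from the earlier ones by Bayes' rule. We
call the order \emph{chaotic} if $\liminf I_m/m>0$.

\begin{theorem}\label{T:main}
There are numbers $\nu_0(\X),C(\X)>0$ for each regular design, and a null set
$\mathcal N_\nu$ of designs for each $\nu$, with the following properties. Let
$\X$ be regular, let $\nu<\nu_0(\X)$, and let $\y$ have a density. Let $\kappa$,
$H$ and $R$ belong to the terminal set of $\y$. Then, almost surely:
\begin{enumerate}
\item[(a)] If $\kappa>\lambda_E$, the order is chaotic, with
\[
\liminf_{m\to\infty}\frac{I_m}m\ \ge\ \nu H-C\nu^2\ >\ 0 .
\]
It is not eventually periodic. Any given rule for predicting $k_{m+1}$ from
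$\cB_m$ is wrong on a set of steps of positive lower density.
\item[(b)] If $\X\notin\mathcal N_\nu$, then
\[
\limsup_{m\to\infty}\frac{I_m}m\ \le\ \nu H+C\nu^2 .
\]
\item[(c)] If $\kappa=\lambda_E$ and $\X\notin\mathcal N_\nu$, the order is
eventually periodic.
\item[(d)] If all entries of $R$ are positive, the order alone determines the
least squares fit up to a scalar. Specifically, the line spanned by the last
right singular vector of $P_m$ converges exponentially fast to the line spanned
by $\y$.
\end{enumerate}
\end{theorem}

The mechanism can be described informally. While the algorithm cycles, the
product \eqref{eq:P} behaves like $\exp(-\nu mM(\alpha))$, whose decay rates are
the $\nu\lambda_i$. Greedy selection holds the residual near $v$, which is the
eigenvector with rate $\nu\kappa$. If $\lambda_i<\kappa$, a perturbation along
the $i$th eigenvector grows relative to the residual. The algorithm can remove
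it only by altering its choices, and so its choices keep revealing further
digits of $\y$. If there is no such $i$, perturbations die out and the choices
lock into a cycle.

\begin{remark}
The volume argument behind (a) is of the kind used for data-rate theorems in
control [Nair and Evans (2004)]. Parts (b) and (c) are harder, because the
algorithm is discontinuous at ties. Discontinuities can create entropy even in a
contracting map [Kruglikov and Rypdal (2006)]. For (b) we adapt the counting
method of Buzzi (1997) and of Kruglikov and Rypdal. For (c) we follow the
strategy of Gaiv\~ao and Pires (2024), who derive almost sure periodicity of
piecewise contractions from an entropy hypothesis and a transversality
hypothesis. Our main technical step supplies the control of ties that both
methods need. We replay the selections made on one design on a second design,
for which ties provably cannot recur, and transfer the conclusion back by
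analyticity.
\end{remark}

\begin{remark}
R\"ugamer and Greven (2020) found empirically that selective inference has
almost no power when it conditions on the whole boosting path. Part (d) is a
limiting form of this effect: conditioning on the full order fixes the fit up to
scale.
\end{remark}

\subsection{Illustration: Three variables}

Take $p=d=3$ and $R_{13}=R_{23}$. Direct calculation from \eqref{eq:alpha} and
\eqref{eq:H} gives the following values.
\[
\renewcommand{\arraystretch}{1.35}
\begin{array}{cc|cccc}
R_{12}&R_{13}&\alpha&(\lambda_1,\lambda_2,\lambda_3)&\kappa&H\\\hline
1/2&1/4&(3,3,4)/10&(3,6,11)/20&11/20&13/20\\
1/2&-1/4&(5,5,8)/18&(5,11,20)/36&11/36&1/6\\
0&-1/4&(5,5,6)/16&(7,10,15)/32&7/32&0
\end{array}
\]
These symmetric examples have $\alpha_1=\alpha_2$, so Theorem~\ref{T:main}
applies to their generic small perturbations. In the first row there are two
unstable directions, and the order determines the fit up to scale. In the
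second, one positively correlated pair is enough to produce chaos. In the third
the order becomes periodic.

\section{Positive correlation breaks two-cycling}\label{S:two}

Theorem~\ref{T:main} concerns the last phase of the algorithm. For two variables
we can follow the instability from the start. Run Algorithm~\ref{A:boost} on
$\X_k$ and $\X_j$ alone, and suppose $k$ is selected first. This agrees with the
algorithm on a larger design until a third variable is selected. In the notation
of Ehrlinger and Ishwaran (2012), let $R_{j,k}=\X_j^T\X_k\in(-1,1)$ and
$d_{j,k}=\X_j^T\y/\X_k^T\y$. The correlation between the two variables, adjusted
for the signs with which they enter, is
\[
r=R_{j,k}\sgn(d_{j,k}-R_{j,k}).
\]
Here $\kappa=(1+r)/2$ and $H=r_+$. The \emph{repressible condition}
$d_{j,k}=R_{j,k}$ of Ehrlinger and Ishwaran is thus the boundary between the
responses that lead to order and those that lead to chaos.

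\begin{definition}
The \emph{Thue--Morse blocks} are $t_0=k$ and $t_{l+1}=t_l\bar t_l$, where the
bar exchanges $k$ and $j$. Thus $t_1=kj$, $t_2=kjjk$ and $t_3=kjjkjkkj$. A
\emph{stretch of level $l$} is a word in which $t_l$ and $\bar t_l$ alternate,
beginning with either.
\end{definition}

Ordinary two-cycling is a stretch of level zero.

\begin{theorem}\label{T:two}
Fix $R_{j,k}$ and the sign of $d_{j,k}-R_{j,k}$.
\begin{enumerate}
\item[(a)] If $r<0$, then for every $0<\nu<1$ and almost every $\y$, the
variables alternate forever after the first descent.
\item[(b)] Let $r>0$, let $d_{j,k}$ have a density that does not depend on
$\nu$, and fix $L$. With probability tending to one as $\nu\to0$, the order from
the last step of the first descent onward begins with consecutive stretches of
levels $0,1,\ldots,L$. Their lengths in steps, multiplied by $\nu r$, converge
in distribution to independent standard exponential variables.
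\item[(c)] If $r>0$ and $\nu$ is small enough, then for almost every $\y$ the
order is eventually a concatenation of the blocks $t_J$ and $\bar t_J$, where
$2^J$ is of order $1/\nu$. In the long run a proportion $1/2+O(\nu)$ of the
descents have length two.
\end{enumerate}
\end{theorem}

By (b), the period doublings form a Poisson process of rate $r$ on the time
scale $\nu m$, in the limit. On that scale the gradient-correlations decay at
rate $\kappa$. Hence the probability that alternation survives while they fall
by a factor $\Gamma>1$ converges to
\[
\Gamma^{-2r/(1+r)} .
\]
For $r=1/2$ and $\Gamma=8$ this is $1/4$. So when $r>0$, the persistent
alternation assumed by Ehrlinger and Ishwaran fails with a probability that does
not vanish with $\nu$. Their limiting predictor is unaffected, because every
block of positive level uses the two variables equally often.

\begin{remark}
Part (c) uses the classical renormalization of symmetric Lorenz maps with slope
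below $\sqrt2$; see Glendinning (1990). Thue--Morse patterns arise from a
different greedy rule in Cooper and Dutle (2013).
\end{remark}

\section{Chaos is typical for large Gaussian designs}\label{S:random}

A \emph{Gaussian design} is obtained by standardizing a matrix of independent
standard normal entries. Its population correlations are zero. Its sample
correlations are nevertheless enough to exclude the periodic case.

\begin{theorem}\label{T:gauss}
Let $\X$ be a Gaussian design with $n\to\infty$ and
$p/n\to\gamma\in(0,\infty)$, $\gamma\ne1$. There is $c(\gamma)>0$ such that,
with probability tending to one, every terminal set has
$\kappa-\lambda_E\ge c(\gamma)/p$. On this event the order is chaotic for every
$\nu<\nu_0(\X)$ and almost every $\y$.
\end{theorem}

When $p$ is a large multiple of $n$, the learning parameter need not be small.
Put
\[
N(\g)=\max_j|\X_j^T\g|,\qquad
\theta=\min\{N(u):u\text{ is a unit vector in the column space}\}.
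\]

\begin{theorem}\label{T:all}
For any design of rank $d$, any $0<\nu<1$ and any $\y$ with a density, almost
surely
\[
\liminf_{m\to\infty}\frac{I_m}m\ \ge\ \nu(1-\nu/2)\,d\theta^2+\log(1-\nu).
\]
For each $\nu$ there is $K(\nu)$ such that, for Gaussian designs with
$p\ge K(\nu)n$, the right side is positive with probability tending to one as
$n\to\infty$.
\end{theorem}

For the common choice $\nu=0.1$, the bound gives chaos whenever
$d\theta^2>1.11$.

\section{Discussion}

For small $\nu$ and generic data, the long-run selection order is decided by a
comparison of two numbers, $\kappa$ and $\lambda_E$. When they are equal, \LB\
ends by following a fixed schedule. When they differ, it converges faster than
any fixed schedule to first order in $\nu$, and it draws information from the
response at a positive rate in doing so. In the second case no fixed pattern of
cycling describes the algorithm, although the selection frequencies remain close
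to $\alpha$.

The results have limits. The threshold $\nu_0(\X)$ comes partly from a
compactness argument and is not explicit. We locate the lower and upper limits
of $I_m/m$ to within $O(\nu^2)$, but do not prove that they coincide. Apart from
Theorem~\ref{T:two}, the results describe the algorithm run toward convergence,
and make no claim about prediction error under early stopping. For moderate
$\nu$ and general designs we have only the sufficient condition of
Theorem~\ref{T:all}, and $\nu=1$ is not covered.

\appendix
\setcounter{section}{18}
\section{Supplement: Proofs of results}

\subsection{Conventions}

Let $\cR$ be the open set of positive definite $d\times d$ correlation matrices
for which $\alpha$ is positive and conditions (ii) and (iii) of regularity hold.
We parametrize it by the off-diagonal entries. Sections
\ref{P:tube}--\ref{P:periodic} concern a matrix $R\in\cR$ and small $\nu$. The
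constants $c,C$, those implicit in $O(\cdot)$, and the bound on $\nu$ may depend
on $R$, but are uniform in a neighborhood of $R$. They do not depend on $\nu$ or
on the number of steps.

In those sections $\RR^d$ and $\mathbb C^d$ carry the norm
$\|x\|^2=\sum_i\alpha_i|x_i|^2$. For every positive definite $R'$, the matrix
$R'\diag(\alpha)$ is self-adjoint and positive definite in this norm. The vector
$\one$ has norm one, and the component of $x$ along it is $\alpha^Tx$. We write
$\wedge^j$ for the $j$th exterior power, so that $\|\wedge^jE\|$ is the product
of the $j$ largest singular values of $E$.

\subsection{Averaging over a cycle}\label{P:tube}

Let $\rho=(a_i^T\g)_{i\le d}$. A step along $a_k$ replaces $\rho$ by
$E_k(R)\rho$, where
\[
E_k(Z)=I-\nu Ze_ke_k^T .
\]
For a word $w=k_1\cdots k_m$ put $E_w(Z)=E_{k_m}(Z)\cdots E_{k_1}(Z)$ and
$E_w=E_w(R)$. If $Z$ has unit diagonal, then $\det E_k(Z)=1-\nu\ne0$.

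Write $\rho=s(\one+z)$ with $s=\alpha^T\rho>0$ and $\alpha^Tz=0$, and call
$\one+z$ the \emph{state}. Let $|z|=(z^TR^{-1}z)^{1/2}$, so that $|z_k|\le|z|$.
Since $\alpha$ is positive,
\[
c_0=\min\{\max_kz_k:\ \alpha^Tz=0,\ |z|=1\}
\]
lies in $(0,1]$. It depends continuously on $R$. Define
\[
\Sigma=\{\one+z:\ \alpha^Tz=0,\ |z|\le8\nu/c_0\}.
\]
A \emph{greedy step} applies $E_k$, where $k$ is any index of a largest
coordinate of $\rho$.

\begin{lemma}\label{L:tube}
Let $\nu\le c_0^2/32$. Greedy steps started with $|z|\le c_0/4$ bring the state
into $\Sigma$ in finite time, and never take it out of $\Sigma$.
\end{lemma}

\begin{proof}
Put $\tau=\nu(1+z_k)\in[\nu,2\nu]$. Since $R\alpha=\kappa\one$, one step gives
\begin{equation}\label{eq:step}
s'=s(1-\kappa\tau),\qquad z'=\frac{z-\tau R(e_k-\alpha)}{1-\kappa\tau}.
\end{equation}
Hence $(1-\kappa\tau)^2|z'|^2=|z|^2-2\tau z_k+\tau^2(1-\kappa)$, where
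$z_k\ge c_0|z|$ and $0<\kappa\le1$. If $2\nu/c_0\le|z|\le c_0/4$, the right side
is at most $(|z|-\tau c_0/2)^2$, so
\[
|z'|\le|z|-\frac{\tau(c_0/2-\kappa|z|)}{1-\kappa\tau}\le|z|-\frac{\nu c_0}4 .
\]
If $|z|\le2\nu/c_0$, then $|z'|\le2(|z|+\tau)\le8\nu/c_0\le c_0/4$.
\end{proof}

A \emph{run} is a sequence of greedy steps started in $\Sigma$. Let $W_m=W_m(R)$
be the set of words of length $m$ produced by runs. By Lemma~\ref{L:tube}, any
block of consecutive letters of such a word is also produced by a run. Along a
run $D_t=-R^{-1}z_t/\nu$ is bounded, and \eqref{eq:step} gives
\begin{equation}\label{eq:balance}
s_{t+1}/s_t=1-\nu\kappa+O(\nu^2),\qquad e_{k_t}=\alpha+D_{t+1}-D_t+O(\nu).
\end{equation}
Let $Z$ range over a bounded set of complex matrices, and put
$S_t=I+\nu Z\diag(D_t)$. Multiplying out and using \eqref{eq:balance}, we obtain
\begin{equation}\label{eq:average}
S_{t+1}E_{k_t}(Z)S_t^{-1}=I-\nu Z\diag(\alpha)+O(\nu^2).
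\end{equation}
Here the word and $\alpha$ come from $R$, while $Z$ is free. The next lemma is a
standard invariant cone estimate for matrices of this form.

\begin{lemma}\label{L:cone}
Let $\Lambda$ be self-adjoint and positive semidefinite, with
$\nu\|\Lambda\|\le1/2$. Suppose the space is the orthogonal sum of two nonzero
invariant subspaces, with eigenvalues at most $a$ on the first and at least
$a+\Delta$ on the second, where $\Delta>0$. Decompose $h=h'+h''$ accordingly and
put $\chi(h)=\|h''\|/\|h'\|$. Let $0<\eta\le1$ and
$\tilde h=(I-\nu\Lambda+\nu F)h$, where $\|F\|\le\eps\le\Delta\eta/8$.
If $\chi(h)\le1/\eta$, then
\[
\chi(\tilde h)\le(1-\nu\Delta/2)\max\{\chi(h),\eta\}.
\]
If $\chi(h)\le1$, then also $\|\tilde h'\|\ge(1-\nu a-2\nu\eps)\|h'\|$.
\end{lemma}

\begin{proof}
Put $x=\max\{\chi(h),\eta\}$. Then $\|h\|\le(1+x)\|h'\|$, so
\begin{align*}
\|\tilde h'\|&\ge[1-\nu a-\nu\eps(1+x)]\,\|h'\|,\\
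\|\tilde h''\|&\le[(1-\nu a-\nu\Delta)x+\nu\eps(1+x)]\,\|h'\| .
\end{align*}
The first line gives the second claim. For $\eta\le x\le1/\eta$ we have
$\eps(1+x)\le(\Delta/4)\min(1,x)$. Therefore
$\chi(\tilde h)/x\le(1-\nu a-3\nu\Delta/4)/(1-\nu a-\nu\Delta/4)\le1-\nu\Delta/2$.
\end{proof}

Take $Z=R$ in \eqref{eq:average}. The $j$th exterior power of the right side is
$I-\nu\Lambda_j+O(\nu^2)$, where $\Lambda_j$ is self-adjoint with simple
smallest eigenvalue $\lambda_1+\cdots+\lambda_j$. Bound a product of such
matrices above by the product of their norms, and below by Lemma~\ref{L:cone}
with $\eta=1$ and $\eps=O(\nu)$. For $j=d$ the factors are scalars. This yields
\begin{equation}\label{eq:wedge}
\log\|\wedge^jE_w\|=-\nu m(\lambda_1+\cdots+\lambda_j)+O(1+\nu^2m),
\qquad w\in W_m .
\end{equation}

Let $T_w(\rho)=E_w\rho/(\alpha^TE_w\rho)$. If $H=0$, we claim that
\begin{equation}\label{eq:contract}
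\|T_w(\rho)-T_w(\tilde\rho)\|\le Ce^{-c_1\nu m}\|\rho-\tilde\rho\|
\qquad(w\in W_m,\ \rho,\tilde\rho\in\Sigma)
\end{equation}
for a constant $c_1>0$. In this case $\kappa=\lambda_1$, with eigenvector
$\one$. By \eqref{eq:average} and Lemma~\ref{L:cone},
$|\alpha^TE_w\rho|\ge c\exp(-m(\nu\kappa+C\nu^2))$ for every $\rho\in\Sigma$,
whether or not $\rho$ produces $w$. If $\alpha^Tx=\alpha^T\tilde x=1$, then
$\|x-\tilde x\|\le\|x\wedge\tilde x\|$. So the left side of
\eqref{eq:contract} is at most
\[
\frac{\|\wedge^2E_w\|\,\|\rho\wedge\tilde\rho\|}
{|\alpha^TE_w\rho|\,|\alpha^TE_w\tilde\rho|}.
\]
The claim follows from \eqref{eq:wedge}, $\lambda_2>\kappa$ and
$\|\rho\wedge\tilde\rho\|\le C\|\rho-\tilde\rho\|$.

\subsection{Ties}\label{P:ties}

A \emph{witness} for $\alpha$ is a positive definite correlation matrix $R'$
such that $R'\diag(\alpha)$ has distinct eigenvalues and each of its
eigenvectors has pairwise distinct coordinates. A witness remains one when
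$\alpha$ is perturbed slightly. The matrix $R$ is never a witness for its own
$\alpha$, because $\one$ is an eigenvector.

\begin{lemma}\label{L:witness}
If the entries of $\alpha$ are positive and distinct, witnesses are dense.
\end{lemma}

\begin{proof}
For $i\ne j$ consider the determinant with rows
$(e_i-e_j)^T(R'\diag(\alpha))^l$, $0\le l<d$. It is a polynomial in $R'$. By
Vandermonde's formula in an eigenbasis, $R'$ is a witness exactly when all these
determinants are nonzero. It therefore suffices to find one witness. Take
$R'=I+\eps(\one\one^T-I)$. For small $\eps>0$ the eigenvalues are distinct. The
eigenvector with $i$th coordinate one that is close to $e_i$ has $k$th
coordinate $\eps\alpha_i/(\alpha_i-\alpha_k)+O(\eps^2)$ for $k\ne i$. These
coordinates are distinct.
\end{proof}

A \emph{tie} is a step at which the largest coordinate of $\rho$ is not unique.

\begin{lemma}\label{L:ties}
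Let $d\ge3$. For each small $\nu$ and almost every $R$, no run has more than
$C/\nu$ ties.
\end{lemma}

\begin{proof}
Consider all $d\times d$ determinants whose rows have the form
$(e_i-e_j)^TE_w(R)$, with $i,j,w$ depending on the row. They form a countable
family of polynomials in $R$. Discard the zero sets of those that are not
identically zero.

Take a remaining $R$ and a finite run with word $k_1\cdots k_m$. Suppose that
coordinates $i_t\ne j_t$ tie at each time $t$ in a set $\mathcal J$. The rows
\[
(e_{i_t}-e_{j_t})^TE_{k_1\cdots k_{t-1}}(Z),\qquad t\in\mathcal J,
\]
have rank less than $d$ at $Z=R$, since they annihilate the starting point. All
their $d\times d$ minors thus vanish at $R$, and hence identically. So the rows
have rank less than $d$ at a witness $R'$ for $\alpha$. This gives a nonzero $x$
such that, for each $t\in\mathcal J$, the nonzero vector
$x_t=E_{k_1\cdots k_{t-1}}(R')x$ has two equal coordinates.

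Apply \eqref{eq:average} with $Z=R'$, and put $h_t=S_tx_t$. Choose $\eta<1$ so
small that every unit vector within $3\eta$ of an eigenline of
$R'\diag(\alpha)$ has distinct coordinates. For $1\le l<d$, let $\chi_l$ be the
ratio of Lemma~\ref{L:cone} for the splitting after the $l$ smallest
eigenvalues, and put $\chi_d=0$. By that lemma, once $\chi_l(h_t)\le1/\eta$, it
falls geometrically until it is at most $\eta$, and then stays so. Hence there
are at most $C/\nu$ times at which some $\chi_l(h_t)$ lies in $(\eta,1/\eta]$.

At any other time let $l$ be the least index with $\chi_l(h_t)\le\eta$. The part
of $h_t$ along eigenvectors after the $l$th has norm at most $\eta\|h_t\|$. So
does the part along eigenvectors before it, since $\chi_{l-1}(h_t)>1/\eta$ if
$l>1$. As $x_t=h_t+O(\nu)\|h_t\|$, the coordinates of $x_t$ are distinct, and
$t\notin\mathcal J$.
\end{proof}

\subsection{Counting words}

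\begin{lemma}\label{L:count}
Let $d\ge3$. For each small $\nu$ and almost every $R$,
\[
\limsup_{m\to\infty}m^{-1}\log|W_m|\le\nu H+C\nu^2,
\]
and the left side is zero if $H=0$. For $d=2$ the inequality holds for every
$R\in\cR$ if only runs without ties are counted.
\end{lemma}

\begin{proof}
For $w\in W_L$ let $\Sigma_w$ be the closed convex set of points of $\Sigma$
from which a run can produce $w$. A point lies in at most $K$ of these sets,
where $K$ does not depend on $L$. For $d\ge3$ we can take $K=d^{C/\nu}$, since
by Lemma~\ref{L:ties} every path in the tree of words from that point branches
at most $C/\nu$ times. For $d=2$ the sets being counted are intervals with
disjoint nonempty interiors, so $K=2$ will do.

By compactness there is $\delta>0$ such that each cube of a grid of side
$\delta$ meets at most $K$ of the sets $\Sigma_w$. For
$\rho,\tilde\rho\in\Sigma_w$,
\[
T_w(\tilde\rho)-T_w(\rho)
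=\frac{(I-T_w(\rho)\alpha^T)\,E_w(\tilde\rho-\rho)}{\alpha^TE_w\tilde\rho}.
\]
The first factor in the numerator is bounded. By \eqref{eq:balance}, the
denominator is at least $\beta=\exp(-L(\nu\kappa+C\nu^2))$. The part of a cube
that lies in $\Sigma_w$ is therefore mapped into an ellipsoid with semi-axes at
most $C\delta\sigma_i/\beta$, where the $\sigma_i$ are the singular values of
$E_w$. By \eqref{eq:wedge}, the number of cubes that this image meets is at most
\[
C\prod_i\max(1,\sigma_i/\beta)
=C\max_{0\le j\le d}\frac{\|\wedge^jE_w\|}{\beta^j}
\le Ce^{L(\nu H+C\nu^2)} .
\]
If $H=0$, then \eqref{eq:contract} bounds the number by $C$.

Describe a run by its successive words of length $L$ and by the cubes containing
the state between them. Given a cube, there are at most
$CKe^{L(\nu H+C\nu^2)}$ choices for the next word and cube, and at most $CK$ if
$H=0$. The growth rate of $|W_m|$ thus exceeds the asserted bound by at most
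$L^{-1}\log(CK)$. Let $L\to\infty$.
\end{proof}

\subsection{Periodicity}\label{P:periodic}

\begin{lemma}\label{L:periodic}
Let $d\ge3$. For each small $\nu$ and almost every $R$ with $H=0$, the word of
every infinite run is eventually periodic.
\end{lemma}

\begin{proof}
The condition $H=0$ is open in $\cR$, because the eigenvalues are distinct. Fix
$R_0$ satisfying it, with weights $\alpha^0$. Below, $Z$ is a complex symmetric
matrix with unit diagonal. Choose $\delta>0$ so small that the real ball of
radius $\delta$ about $R_0$ lies in this open set, and
\[
\|(Z-R)\diag(\alpha(R))\|\le(\lambda_2(R)-\lambda_1(R))/16
\]
whenever $R$ is in that ball and $Z$ is within $10\delta$ of $R_0$. By
Lemma~\ref{L:witness}, there is a witness $R'$ for $\alpha^0$ within $\delta$ of
$R_0$. Let $U_0$ be a small neighborhood of $R_0$, inside the ball, on whose
closure $R'$ is a witness for $\alpha(R)$.

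\emph{Step 1: A bounded analytic family.} Let $w\in W_m(R)$ for some $R\in U_0$.
For $i\ne j$ put
\[
\varphi_{w,i,j}(Z)=\frac{(e_i-e_j)^TE_w(Z)\one}{(\alpha^0)^TE_w(Z)\one}.
\]
Apply \eqref{eq:average} and Lemma~\ref{L:cone} with $\Lambda=R\diag(\alpha)$
and $\eta=1$, absorbing $(Z-R)\diag(\alpha)$ into $F$. The vector $x=E_w(Z)\one$
satisfies $|\alpha^Tx|\ge\|x\|/2$. If $U_0$ is small, this implies
$|(\alpha^0)^Tx|\ge\|x\|/4$. Thus $\varphi_{w,i,j}$ is holomorphic and bounded
by $C$ within $10\delta$ of $R_0$.

At $Z=R'$, apply Lemma~\ref{L:cone} with $\Lambda=R'\diag(\alpha)$ and small
$\eta$, splitting off the smallest eigenvalue. By the choice of $\delta$ its
eigenvector is close to $\one$, so initially $\chi\le1$. After $O(1/\nu)$ steps
$\chi\le\eta$. That eigenvector has distinct coordinates, so
$|\varphi_{w,i,j}(R')|\ge c$ for all such $w$ with $m$ large.

\emph{Step 2: Small values are rare.} There is a constant $\omega>0$ such that,
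for all these functions and all $\eps>0$,
\begin{equation}\label{eq:sublevel}
\operatorname{vol}\{R\in U_0:|\varphi_{w,i,j}(R)|\le\eps\}\le C\eps^\omega .
\end{equation}
This is a standard estimate, and we include the argument. For a real unit
direction $B$, let $f(\zeta)=\varphi_{w,i,j}(R'+2\delta\zeta B)/C$. Then
$|f|\le1$ on $|\zeta|\le4$, and $|f(0)|\ge c$ for some $c\le1/2$. By Jensen's
formula, $f$ has at most $n_0=\log_2(1/c)$ zeros $\zeta_l$ in $|\zeta|\le2$.
Write $f=\tilde f\prod_l(\zeta-\zeta_l)$. Then $|\tilde f|\le1$ by the maximum
principle, and $|\tilde f(0)|\ge c^2$. Harnack's inequality for
$-\log|\tilde f|$ gives $|\tilde f|\ge c^6$ on $|\zeta|\le1$. Hence, for
$\eps<c^6$, any $\zeta\in[0,1]$ with $|f(\zeta)|\le\eps$ lies within
$(\eps/c^6)^{1/n_0}$ of a zero. Integration in polar coordinates about $R'$
gives \eqref{eq:sublevel}.

\emph{Step 3: The next letter is determined by the recent past.} For almost
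every $R_1\in U_0$, Lemma~\ref{L:count} gives an $L$ with
$|W_L(R_1)|\le e^{\omega c_1\nu L/4}$. Runs are defined by nonstrict
inequalities on a compact set that varies continuously with $R$. Hence
$W_L(R)\subset W_L(R_1)$ for all $R$ in a neighborhood $U_1\subset U_0$ of
$R_1$. Cutting words into blocks of length $L$ shows that
$\bigcup_{R\in U_1}W_m(R)$ has at most $d^Le^{\omega c_1\nu m/4}$ elements.

Apply \eqref{eq:sublevel} to these words with $\eps=e^{-c_1\nu m/2}$. The total
volume is summable in $m$. By the Borel--Cantelli lemma, for almost every
$R\in U_1$ and all large $m$, the coordinates of $T_w(\one)$ differ pairwise by
at least $ce^{-c_1\nu m/2}$ for every $w\in W_m(R)$. On the other hand, by
\eqref{eq:contract}, a run that has just produced $w$ has its state within
$Ce^{-c_1\nu m}$ of $T_w(\one)$. For a large fixed $m$, its next letter must
therefore be the index of the largest coordinate of $T_w(\one)$.

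So each letter is a fixed function of the preceding $m$ letters, and the word is
eventually periodic. Countably many of the sets $U_1$ cover almost all of $U_0$,
which completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{T:terminal}}

From here on, norms are Euclidean.

\emph{Regularity.} The correlation matrix of $d$ random columns has a density.
Each condition of regularity that involves only $R$ says that some rational
function of $R$ is nonzero, so it suffices to satisfy each one somewhere. For
$R=I+\eps B$,
\[
R^{-1}\one=\one-\eps B\one+O(\eps^2),\qquad
R\diag(R^{-1}\one)=I-\eps(\diag(B\one)-B)+O(\eps^2).
\]
For small $\eps$ the weights are nonzero. Taking $B$ to be the adjacency matrix
of a path gives distinct eigenvalues. Taking $B_{ij}=i+j$ off the diagonal gives
distinct weights when $d\ge3$. Given the $d$ columns, any other column has
$|\X_j^Tv|=\kappa$ with probability zero.

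\emph{The limiting flow.} We use a Lyapunov argument of the type found in
Bena\"im, Hofbauer and Sorin (2005). For $\g\ne0$ let $A(\g)$ be the set of
signed columns $a$ with $a^T\g=N(\g)$. Call a unit vector $u$ \emph{stationary}
if $N(u)u$ lies in the convex hull of $A(u)$. In that case $N(u)u$ is the point
of the hull nearest the origin, so there are finitely many stationary vectors.
Put $u_m=\g_m/\|\g_m\|$ and $q_m=N(u_m)$.

Take any sequence of boosting paths with $\nu\to0$ and $\|\g_1\|=1$. Interpolate
each linearly, placing $\g_m$ at time $\nu(m-1)$. The curves are 1-Lipschitz.
They are bounded away from zero on $[0,2]$, because
$\|\g_{m+1}\|\ge(1-\nu)\|\g_m\|$. So a subsequence converges uniformly to a
curve $\g(s)$. Near a time $s$, and for small $\nu$, only members of $A(\g(s))$
are selected. Hence $\dot\g=-N(\g)b$ almost everywhere, with $b$ in the convex
hull of $A(\g)$.

For $a\in A(\g(s))$, the function $N(\g(\cdot))-a^T\g(\cdot)$ has a minimum at
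$s$. It follows that $\frac{d}{ds}N(\g)=b^T\dot\g=-N(\g)\|b\|^2$ almost
everywhere. With $q=N(\g)/\|\g\|=b^T\g/\|\g\|$ we obtain
\[
\dot q=-q(\|b\|^2-q^2)\le0 .
\]
Equality forces $b=q\g/\|\g\|$, so it holds only when $\g/\|\g\|$ is stationary.

\emph{Approach to a stationary vector.} Let $L=\lceil1/\nu\rceil$. Arguing by
contradiction with such subsequences gives two facts, uniformly in $\y$ and $m$.
\begin{enumerate}
\item[(i)] For each $\eps>0$, if $\nu$ is small then $q_{m+L}\le q_m+\eps$.
\item[(ii)] For each $\delta>0$ there is $\eta>0$ such that, if $\nu$ is small
and $u_m$ is at distance at least $\delta$ from all stationary vectors, then
$q_{m+L}\le q_m-\eta$.
\end{enumerate}
Let $\bar q$ be a level at distance at least $2\eps$ from the values of $N$ at
stationary vectors. For small $\nu$, $q_m\le\bar q$ implies $q_{m+L}\le\bar q$.
This follows from (i) if $q_m\le\bar q-\eps$. Otherwise it follows from (ii),
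because $N$ is 1-Lipschitz.

Given $\delta$, choose finitely many such levels, with one in every open
subinterval of $[0,1]$ of length $\eta$. Follow one residue class of $m$ modulo
$L$. Each time (ii) applies, a level is crossed downward and is never crossed
again. So $u_m$ is eventually within $\delta$ of the stationary vectors. Since
$\|u_{m+1}-u_m\|\le2\nu$, it stays within $\delta$ of a single one, $u$,
provided $\delta$ and $\nu$ are small. For small $\delta$, only members of
$A(u)$ are then selected.

\emph{Identifying the set.} We have
\begin{equation}\label{eq:decay}
\|\g_{m+1}\|^2=\|\g_m\|^2-\nu(2-\nu)N(\g_m)^2
\le(1-\nu(2-\nu)\theta^2)\|\g_m\|^2,
\end{equation}
so $\g_m\to0$. The component of $\g_m$ orthogonal to $A(u)$ is eventually
constant, and must therefore be zero. If $A(u)$ does not span the column space,
then, since each $P_m$ is invertible, $\y$ lies in a countable union of proper
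subspaces. This is a null set.

Otherwise $A(u)$ contains a signed set $\cA$. The equations
$a_i^T(N(u)u)=\|N(u)u\|^2$ show that $N(u)u=v$. By regularity, $A(u)=\cA$ and
$\cA$ is terminal. For small $\delta$, Lemma~\ref{L:tube} applies, and the state
enters $\Sigma$. Conversely, for small $\nu$, a residual whose state is in
$\Sigma$ selects only members of $\cA$. This gives an open set of responses for
each terminal set. Finally $\g=s(v/\kappa+\zeta)$ with $\zeta\perp v$ and
$\|\zeta\|=|z|=O(\nu)$. Together with \eqref{eq:balance}, this proves (a)--(c).
\qed

\subsection{Proof of Theorem \ref{T:criterion}}

Regard $\alpha$ as a vector of proportions supported on $\cA$. Then $M(\alpha)$
has eigenvalues $\lambda_1,\ldots,\lambda_d$, so $\lambda_1\le\lambda_E$. The
unit vector $u=v/\sqrt\kappa$ satisfies $(\X_j^Tu)^2\le\kappa$ for all $j$, so
$\lambda_E\le\kappa$. Hence $H\ge\kappa-\lambda_1\ge\kappa-\lambda_E\ge0$, and
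(i) implies (ii).

Suppose $\lambda_{\min}(M(\xi))=\kappa$. Then $u^TM(\xi)u=\kappa$, so $\xi$ is
supported on $\cA$ and $M(\xi)v=\kappa v$. The last equation reads
$\sum_i\xi_ia_i=v$, which gives $\xi=\alpha$. Thus (ii) implies (i).

Next, $\lambda_1\ge\kappa$ is equivalent to $R\succeq\kappa\diag(\alpha)^{-1}$,
and hence to $\diag(R^{-1}\one)-R^{-1}\succeq0$. This is (iii). A positive
definite matrix with negative off-diagonal entries has an entrywise nonnegative
inverse, so (iii) holds for it. If $R$ is entrywise positive, then $\kappa$ is
the Perron eigenvalue of $R\diag(\alpha)$, and
$H=\sum_i(\kappa-\lambda_i)=d\kappa-1>0$. \qed

\subsection{Proof of Theorem \ref{T:main}}

Cover $\cR$ by countably many neighborhoods on which the constants above are
uniform, and assign to each $R$ the constants of the first one containing it.
Combining these over the terminal sets with those of Theorem~\ref{T:terminal}
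defines $\nu_0(\X)$ and $C(\X)$. Let $\mathcal N_\nu$ consist of the designs
with a terminal set whose matrix $R$ is exceptional in Lemma~\ref{L:count}
or~\ref{L:periodic}. It is null, because each such $R$ has a density. We ignore
the null set of responses for which a tie ever occurs.

Let $\QQ$ be the uniform distribution on the unit ball of the column space, and
let $\mathcal C_m=\{\y':\cB_m(\y')=\cB_m(\y)\}$. These sets are cones, and on
cones $\PP$ is absolutely continuous with respect to $\QQ$. By martingale
convergence, $\PP(\mathcal C_m)/\QQ(\mathcal C_m)$ has a finite positive limit,
$\PP$-almost surely.

Let $\Omega$ be the set of responses whose first $t$ selections form a given
word, and whose state then lies in $\Sigma$ for a given terminal set. Countably
many such sets cover almost all responses. By martingale convergence again,
$\QQ(\Omega\mid\mathcal C_m)$ has a positive limit almost everywhere on
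$\Omega$. Hence, almost surely on $\Omega$,
\begin{equation}\label{eq:info}
I_m=-\log\QQ(\mathcal C_m\cap\Omega)+O(1).
\end{equation}
In the rest of this proof, $O(1)$ and $C'$ may depend on $\Omega$, $\nu$ and
$\y$, but not on $m$. The matrix $P_m$ is constant on $\mathcal C_m$. It differs
from $E_w$, for some $w\in W_{m-t}$, by fixed invertible factors on each side,
so it satisfies \eqref{eq:wedge}.

(a) By \eqref{eq:balance}, each $\y'\in\mathcal C_m\cap\Omega$ in the unit ball
satisfies
\[
\|P_m\y'\|\le\eps_m:=C'\exp(-m(\nu\kappa-C\nu^2)).
\]
Its coordinate along the $i$th right singular vector of $P_m$ is therefore at
most $\min(1,\eps_m/\sigma_i(P_m))$ in absolute value. Let $j$ be the number of
eigenvalues $\lambda_i$ below $\kappa$. Then
\[
\QQ(\mathcal C_m\cap\Omega)\le\frac{C'\eps_m^j}{\|\wedge^jP_m\|}
\le C'e^{-m(\nu H-C\nu^2)} .
\]
With \eqref{eq:info} this gives the lower bound. By Theorem~\ref{T:criterion} we
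have $H>0$, so the bound is positive after decreasing $\nu_0$.

Let $h$ be half of this bound, and fix a prediction rule. The number of words of
length $m$ on which it makes at most $\eps m$ errors is at most
$\sum_{i\le\eps m}\binom mip^i$. For small $\eps$ this is at most $e^{hm/2}$.
Thus the probability that the rule makes at most $\eps m$ errors while
$I_m\ge hm$ is at most $e^{-hm/2}$, and the Borel--Cantelli lemma gives the
claim about prediction. There are countably many eventually periodic sequences,
and each is predicted perfectly by some rule. So, almost surely, none of them
occurs in case (a).

(b) At most $|W_{m-t}|$ of the sets $\mathcal C_m$ meet $\Omega$. The responses
in $\Omega$ with $\QQ(\mathcal C_m\cap\Omega)\le m^{-2}/|W_{m-t}|$ therefore
have $\QQ$-measure at most $m^{-2}$. Apply the Borel--Cantelli lemma,
\eqref{eq:info} and Lemma~\ref{L:count}, counting only runs without ties if
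$d=2$.

(c) By Theorem~\ref{T:criterion}, $H=0$. For $d\ge3$ apply
Lemma~\ref{L:periodic}. For $d=2$, regularity gives $R_{12}<0$, and
Theorem~\ref{T:two}(a), proved independently below, applies.

(d) Here $\kappa=\lambda_d>\lambda_{d-1}$. The sine of the angle between the two
lines is at most $\|P_m\y\|/(\sigma_{d-1}(P_m)\|\y\|)$, where $\sigma_{d-1}$ is
the second smallest singular value. By \eqref{eq:wedge} this is at most
$C'\exp(-m[\nu(\kappa-\lambda_{d-1})-C\nu^2])$. \qed

\subsection{Proof of Theorem \ref{T:two}}

Change the signs of the columns so that their correlation is $r$, $\rho_k>0$ and
$q=\rho_j/\rho_k\in(r,1)$. As in the fixed descent analysis of Ehrlinger and
Ishwaran (2012), a step along $k$ acts by
\begin{equation}\label{eq:ratio}
q\mapsto r+\frac{q-r}{1-\nu}.
\end{equation}
The first descent ends when $q$ exceeds one. We ignore ties, which occur only on
a null set.

(a) When $q$ first exceeds one, it is at most $(1-\nu r)/(1-\nu)$. The variables
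then exchange roles, with a new ratio in $[(1-\nu)/(1-\nu r),1)$. One step takes
this ratio above one if it exceeds $1-\nu+\nu r$. This holds for $r<0$, because
\[
(1-\nu+\nu r)(1-\nu r)=1-\nu+\nu^2r(1-r)<1-\nu .
\]
The same argument applies at every later step.

\emph{Renormalization.} Let $r>0$ and $x=(\rho_k-\rho_j)/(\rho_k+\rho_j)$. The
algorithm selects $k$ when $x>0$ and $j$ when $x<0$. It acts by the odd map $T$
given for $x>0$ by
\[
T(x)=\frac{x-\nu(1-\kappa)(1+x)}{1-\nu\kappa(1+x)},\qquad
T'(x)=\frac{1-\nu}{(1-\nu\kappa(1+x))^2}.
\]
Put $b_0=-T(0+)=O(\nu)$. On $(0,b_0]$, $\log T'$ lies between the positive
numbers $h_\pm=\nu r\pm C\nu^2$. Let $J$ be the least $l$ with
$e^{2^lh_+}\ge\sqrt2$. Then $2^J$ is of order $1/\nu$, and $e^{2^Jh_+}<2$.

Let $T_l$ be the $2^l$-fold iterate of $T$, and put $b_{l+1}=T_l(b_l)$. We claim
that, for $l\le J$, points of $(0,b_l]$ produce the block $t_l$, that
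$\log T_l'\in[2^lh_-,2^lh_+]$ there, and that $T_l(0+)=-b_l$. This holds for
$l=0$. If it holds for $l$, then, with $G=e^{2^lh_+}$,
\begin{equation}\label{eq:b}
(e^{2^lh_-}-1)b_l\le b_{l+1}\le(G-1)b_l .
\end{equation}
In particular $T_l$ maps the nonzero points of $[-b_l,b_l]$ into that interval.
If $l<J$, then $G^2<2$, and for $0<x\le b_{l+1}$,
\begin{equation}\label{eq:flip}
-b_l<T_l(x)\le-b_l+G(G-1)b_l<-(G-1)b_l\le-b_{l+1}.
\end{equation}
So $t_l$ is followed by $\bar t_l$, and $T_{l+1}(0+)=T_l(-b_l)=-b_{l+1}$. The
chain rule completes the induction.

For $l<J$, the map $f=-T_l$ decreases from $b_l$ to $-b_{l+1}$ on $(0,b_l]$. Let
$\psi:(0,b_l)\to(0,b_l)$ be its inverse, which is a contraction. Put
$K_l=(b_{l+1},b_l]$.

(c) The first descent brings $x$ into $[-b_0,b_0]$. An orbit of $T_l$ in
$[-b_l,b_l]$ that never enters $[-b_{l+1},b_{l+1}]$ changes sign at every step.
Its absolute value therefore starts in $\bigcap_t\psi^t((0,b_l))$, which has at
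most one point. So almost every orbit reaches $[-b_J,b_J]$, after which it
produces only $t_J$ and $\bar t_J$.

These blocks are made of the pairs $kj$ and $jk$, so descents have length one or
two. The number $n_l$ of equal adjacent letters in $t_l$ satisfies
$n_{l+1}=2^l-1-n_l$, and hence $n_l=2^l/3+O(1)$. There are thus $1/3+O(\nu)$
descents of length two per step, out of $2/3+O(\nu)$ descents in all.

(b) By \eqref{eq:ratio}, $\log(q-r)$ increases by $-\log(1-\nu)$ at each step of
the first descent. The interval $K_0=(T(b_0),b_0]$ corresponds to exactly one
such increment. A variable with a density, reduced modulo a length that tends to
zero, becomes uniform in total variation. This follows from Riemann sums for
continuous densities of compact support, and from $L_1$ approximation in
general. The derivative of $x$ with respect to $\log(q-r)$ is constant on $K_0$
up to a factor $1+O(\nu)$. So the first point of the orbit in $K_0$ is
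asymptotically uniform there, in total variation.

Now fix $l$, and put $b^*=f(b_{l+1})$. By \eqref{eq:flip}, $b_{l+1}<b^*<b_l$.
Also $f(b^*)=T_{l+1}(b_{l+1})=b_{l+2}$. Hence $\psi$ maps $(b_{l+2},b^*)$, which
contains $K_{l+1}$, onto its subinterval $(b_{l+1},b^*)\subset K_l$. The sets
$\psi^t(K_{l+1})$, $t\ge1$, are therefore disjoint subsets of $K_l$. If $|x|$
lies in the $t$th of them, the orbit produces $t$ alternating blocks of level
$l$, after which its absolute value is in $K_{l+1}$.

By \eqref{eq:b}, $|K_{l+1}|/|K_l|=2^l\nu r(1+O(\nu))$. Suppose $|x|$ is uniform
on $K_l$. With respect to counting measure times the uniform law on $K_{l+1}$,
the joint density of $t$ and the point of arrival is
\[
2^l\nu r\,\exp\{-2^l\nu rt+O(\nu+\nu^2t)\}.
\]
The total mass tends to one. The law is asymptotically, in total variation, that
of a geometric variable with parameter $1-e^{-2^l\nu r}$ and an independent
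uniform point of $K_{l+1}$. The stretch has $2^lt$ steps. Induction over
$l=0,\ldots,L$ proves (b). \qed

\subsection{Proof of Theorem \ref{T:gauss}}

Every terminal set has $\kappa=N(v/\|v\|)^2\ge\theta^2$, so it suffices to
separate $\theta^2$ from $\lambda_E$. In a basis of the centered vectors, $\X$
is obtained by normalizing the columns of an $(n-1)\times p$ matrix $G$ of
independent normal entries with mean zero and variance $1/(n-1)$. The column
lengths of $G$ tend to one uniformly in probability. Replacing $\X$ by $G$
therefore changes $\theta^2$ and $\lambda_E$ by factors $1+o_P(1)$.

Let $s_1\le\cdots\le s_d$ be the nonzero singular values of $G$. For small
$\eps>0$ put $k=\lceil\eps d\rceil$, and let $U$ and $V$ be the spans of the
left and right singular vectors for $s_1,\ldots,s_k$. Write $\Pi_U$ and $\Pi_V$
for the orthogonal projections. We use three standard facts.
\begin{enumerate}
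\item[(i)] In probability, $s_1\to s_*=|1-\sqrt\gamma|>0$ and
$s_k\to s(\eps)>s_*$, where $s(\eps)\to s_*$ as $\eps\to0$. These are the
Bai--Yin and Marchenko--Pastur laws [Bai and Silverstein (2010)].
\item[(ii)] $V$ is a uniformly distributed $k$-dimensional subspace of $\RR^p$.
By concentration of the beta distribution,
$\max_j\|\Pi_Ve_j\|^2=(1+o_P(1))k/p$.
\item[(iii)] If $\eps$ is small enough, then with probability tending to one
$\|x\|_1\le0.9\sqrt p\,\|x\|$ for all $x\in V$. This is the Dvoretzky--Milman
theorem for $\ell_1$ [Milman and Schechtman (1986)], since $\sqrt{2/\pi}<0.9$.
\end{enumerate}

For any proportions $\xi$,
\[
k\lambda_{\min}(M(\xi))\le\tr(\Pi_UM(\xi))\le\max_j\|\Pi_UGe_j\|^2
\le s_k^2\max_j\|\Pi_Ve_j\|^2 .
\]
As $\eps$ is arbitrary, (i) and (ii) give $p\lambda_E\le s_*^2+o_P(1)$.

Now fix $\eps$ as in (iii). For a unit vector $u$ in the column space, write
$x=G^Tu=x'+x''$ with $x'\in V$ and $x''\perp V$. If $\|x''\|\le0.05\|x\|$, then
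$\|x\|_1\le0.95\sqrt p\,\|x\|$, and so
\[
\sqrt p\,\|x\|_\infty\ge\sqrt p\,\|x\|^2/\|x\|_1\ge s_1/0.95 .
\]
Otherwise,
\[
1\le\frac{\|x'\|^2}{s_1^2}+\frac{\|x''\|^2}{s_k^2}
\le p\|x\|_\infty^2\Bigl(\frac{0.9975}{s_1^2}+\frac{0.0025}{s_k^2}\Bigr).
\]
By (i), in both cases $p\|x\|_\infty^2\ge s_*^2+2c(\gamma)$ for some
$c(\gamma)>0$, for all $u$ and with probability tending to one. Hence
$p(\theta^2-\lambda_E)\ge c(\gamma)$ with probability tending to one. A Gaussian
design is almost surely regular, so Theorem~\ref{T:main}(a) applies. \qed

\subsection{Proof of Theorem \ref{T:all}}

By \eqref{eq:decay}, $P_m$ maps the part of $\mathcal C_m$ in the unit ball into
a ball of radius $(1-\nu(2-\nu)\theta^2)^{m/2}$. Since $\det P_m=(1-\nu)^m$,
\[
\QQ(\mathcal C_m)\le(1-\nu)^{-m}(1-\nu(2-\nu)\theta^2)^{md/2}.
\]
As in the proof of Theorem~\ref{T:main}, $I_m=-\log\QQ(\mathcal C_m)+O(1)$
almost surely. This gives the inequality.

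Choose $t>0$ with $\nu(1-\nu/2)t^2>-\log(1-\nu)$. For unit $u$ and large $d$,
the half-space $\{x:x^Tu>t/\sqrt d\}$ has probability at least some $\pi(t)>0$
under the uniform law on the unit sphere of $\RR^d$. Half-spaces have VC
dimension $d+1$. By the $\eps$-net theorem [Blumer et al.\ (1989)], there is
$K$, depending only on $\pi(t)$, such that $p\ge Kd$ independent points meet all
these half-spaces with probability tending to one. On that event
$d\theta^2\ge t^2$. \qed

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bai, Z. and Silverstein, J. W. (2010). \emph{Spectral Analysis of Large
Dimensional Random Matrices}, 2nd ed. Springer.

Bena\"im, M., Hofbauer, J. and Sorin, S. (2005). Stochastic approximations and
differential inclusions. \emph{SIAM J. Control Optim.} \textbf{44} 328--348.

Blumer, A., Ehrenfeucht, A., Haussler, D. and Warmuth, M. K. (1989).
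Learnability and the Vapnik--Chervonenkis dimension. \emph{J. ACM} \textbf{36}
929--965.

B\"uhlmann, P. (2006). Boosting for high-dimensional linear models. \emph{Ann.
Statist.} \textbf{34} 559--583.

Buzzi, J. (1997). Intrinsic ergodicity of affine maps in $[0,1]^d$.
\emph{Monatsh. Math.} \textbf{124} 97--118.

Cooper, J. and Dutle, A. (2013). Greedy Galois games. \emph{Amer. Math.
Monthly} \textbf{120} 441--451.

Davis, G., Mallat, S. and Avellaneda, M. (1997). Adaptive greedy
approximations. \emph{Constr. Approx.} \textbf{13} 57--98.

Dette, H. and Studden, W. J. (1993). Geometry of E-optimality. \emph{Ann.
Statist.} \textbf{21} 416--433.

Efron, B., Hastie, T., Johnstone, I. and Tibshirani, R. (2004). Least angle
regression. \emph{Ann. Statist.} \textbf{32} 407--499.

Ehrlinger, J. (2011). \emph{Regularization: Stagewise Regression and Bagging}.
Ph.D. thesis, Case Western Reserve University.

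Ehrlinger, J. and Ishwaran, H. (2012). Characterizing $L_2$Boosting. \emph{Ann.
Statist.} \textbf{40} 1074--1101.

Friedman, J. H. (2001). Greedy function approximation: A gradient boosting
machine. \emph{Ann. Statist.} \textbf{29} 1189--1232.

Gaiv\~ao, J. P. and Pires, B. (2024). Multi-dimensional piecewise contractions
are asymptotically periodic. arXiv:2405.08444.

Glendinning, P. (1990). Topological conjugation of Lorenz maps by
$\beta$-transformations. \emph{Math. Proc. Cambridge Philos. Soc.} \textbf{107}
401--413.

Hastie, T., Taylor, J., Tibshirani, R. and Walther, G. (2007). Forward
stagewise regression and the monotone lasso. \emph{Electron. J. Stat.}
\textbf{1} 1--29.

Kruglikov, B. and Rypdal, M. (2006). Entropy via multiplicity. \emph{Discrete
Contin. Dyn. Syst.} \textbf{16} 395--410.

Luo, Y., Spindler, M. and Kueck, J. (2016). High-dimensional $L_2$Boosting:
Rate of convergence. arXiv:1602.08927.

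Mallat, S. and Zhang, Z. (1993). Matching pursuits with time-frequency
dictionaries. \emph{IEEE Trans. Signal Process.} \textbf{41} 3397--3415.

Milman, V. D. and Schechtman, G. (1986). \emph{Asymptotic Theory of Finite
Dimensional Normed Spaces}. Lecture Notes in Math. \textbf{1200}. Springer.

Nair, G. N. and Evans, R. J. (2004). Stabilizability of stochastic linear
systems with finite feedback data rates. \emph{SIAM J. Control Optim.}
\textbf{43} 413--436.

Pukelsheim, F. and Studden, W. J. (1993). E-optimal designs for polynomial
regression. \emph{Ann. Statist.} \textbf{21} 402--415.

Rudin, C., Schapire, R. E. and Daubechies, I. (2012). Open problem: Does
AdaBoost always cycle? In \emph{Proceedings of the 25th Conference on Learning
Theory}.

R\"ugamer, D. and Greven, S. (2020). Inference for $L_2$-Boosting. \emph{Stat.
Comput.} \textbf{30} 279--289.

Wang, E. Y. (2026). Resolving AdaBoost cycling with LLMs: A computer-assisted
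counterexample. arXiv:2604.07055.

\endgroup
\end{document}
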